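# A One-Step Proof of the Performance Bounds for Regularization-Based Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Andam, Bentahar and Hedabou unified three regularizers for robust reinforcement learning by placing each in an upper bound on the return lost under attack. Their proofs specialize a general theorem of Achiam et al., which rests on a perturbation estimate for state-visitation distributions. We prove the same bounds, with the same constants, directly from the Bellman equations. The Radial and WocaR-RL terms are two averages of a single one-step identity, and each bound follows in a few lines. The argument also shows that the WocaR-RL bound is a rearrangement of the SA-Reg bound, and that the Radial constant can be halved for an optimal adversary. An example shows that the halved constant is best possible.

## 1 Introduction

An agent whose observations are perturbed no longer executes the policy it was trained to follow, and it may lose much of its return. SA-Reg [17], Radial [9] and WocaR-RL [7] each counter this with an extra term in the training loss. The main result of Andam, Bentahar and Hedabou [1, Theorems 2–4] is that each of these terms occurs in an upper bound on the lost return $J(\pi)-J(\pi^{\mathrm{wc}})$.

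Their proof has two layers. The first is a theorem of Achiam et al. [2], which contains a free shaping function and is proved by comparing the visitation distributions of two policies. The second consists of three calculations, one for each choice of that function.

We replace both layers by a subtraction of two Bellman equations. Averaged over the nominal action, the result is the WocaR-RL term. Averaged over the attacked action, it is the Radial term. The rest is one telescoping sum along the nominal trajectory and the definition of total variation. The visitation distribution of the attacked policy never appears.

Our contributions are the following:

- We give a self-contained proof of the three bounds. It consists of Eqs. (2)–(4), two elementary facts in Appendix A, and the short computations in Appendices B.1–B.3.
- We show that the WocaR-RL bound is equivalent to the SA-Reg bound, and we determine the best constant in the Radial bound for an optimal adversary.
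- We obtain the sampled forms of the bounds and the monotonic improvement theorem [1, Theorem 5] by the same argument.

## 2 Background and Related Work

### 2.1 Preliminaries

**2.1.1 Markov Decision Process (MDP).** We fix an MDP $(\mathcal S,\mathcal A,R,P,\rho_0,\gamma)$ with bounded reward and $0\le\gamma<1$. The spaces may be finite or standard Borel. Functions are measurable, policies are stationary, and $\|\cdot\|$ is the supremum norm. For a policy $\mu$ and bounded functions $q(s,a)$ and $u(s)$, put

$$
(\mu q)(s)=\mathbb E_{a\sim\mu(\cdot|s)}[q(s,a)],\qquad (Pu)(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}[u(s')].
$$

With $r(s,a)=\mathbb E_{s'}[R(s,a,s')]$, the value, action-value and advantage functions satisfy

$$
Q^\mu=r+\gamma PV^\mu,\qquad V^\mu=\mu Q^\mu,\qquad A^\mu=Q^\mu-V^\mu. \tag{1}
$$

In particular $\mu A^\mu=0$. As a discounted sum of rewards, $Q^\mu$ has norm at most $\|R\|/(1-\gamma)$.

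The return is $J(\mu)=\mathbb E_{\rho_0}[V^\mu]$. We abbreviate averages under the discounted visitation distribution by

$$
\langle g\rangle_\mu=\mathbb E_{s\sim d^\mu}[g(s)]=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_{\tau\sim\mu}[g(s_t)].
$$

Finally, $D(\mu,\nu)(s)=\frac12\|\mu(\cdot|s)-\nu(\cdot|s)\|_1$ is the total variation distance at $s$.

**2.1.2 State adversaries.** An adversary $h$ shows the agent a state $h(s)$ within distance $\epsilon$ of the true state $s$. An optimal adversary $h^*$ minimizes the agent's value from every state, and it induces the policy $\pi^{\mathrm{wc}}(\cdot|s)=\pi(\cdot|h^*(s))$. The worst-case functions $V^\pi_{\mathrm{wc}},Q^\pi_{\mathrm{wc}},A^\pi_{\mathrm{wc}}$ of [1] are the ordinary functions (1) of this policy.

We work with two arbitrary policies $\pi,\sigma$ and write

$$
G=J(\pi)-J(\sigma).
$$

The statements of [1] are the case $\sigma=\pi^{\mathrm{wc}}$, where $A^\sigma=A^\pi_{\mathrm{wc}}$. We keep the theorem numbers of [1].

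### 2.2 Related Work

Earlier proofs of such bounds follow two main routes.

**Comparing state distributions [2, 3, 14].** Schulman et al. [14] couple the trajectories of the two policies. Achiam [3] and Achiam et al. [2] use a resolvent identity to bound $\|d^\sigma-d^\pi\|_1$, an estimate refined by Dai and Gluzman [4]. This leads to the following result, written here without importance ratios.

**Theorem 1 [2].** *For bounded $f:\mathcal S\to\mathbb R$, let $\delta_f=r+\gamma Pf-f$. Then*

$$
\left|G-\frac{\langle(\pi-\sigma)\delta_f\rangle_\pi}{1-\gamma}\right|\le\frac{2\gamma\|\sigma\delta_f\|}{(1-\gamma)^2}\,\langle D(\pi,\sigma)\rangle_\pi .
$$

The proofs in [1] substitute $f=0$, $V^\pi$ and $-V^\pi_{\mathrm{wc}}$, and estimate two terms in each case. We do not use Theorem 1. It is recovered as a by-product in Appendix B.6.

**Exact formulas [6, 15].** The performance difference lemma of Kakade and Langford [6] reappears below as Eq. (5). Bounding it by Hölder's inequality, as we do for Theorem 2, is a standard step in imitation learning [13], where bounds of that form are well known [12, 16].

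The closest earlier work is that of Tomczak et al. [15, Lemma 5]. They express the error of the advantage surrogate exactly through $Q^\sigma-Q^\pi$ and recover earlier bounds from that formula. The average of our Eq. (7) is their lemma.

To reach Theorem 3 by that route, one needs the formula together with a uniform bound on $Q^\sigma-Q^\pi$. Here both are read off the same one-step identity, with no sum along attacked trajectories. This saving is modest compared with the saving over [1, 2]. Theorem 4, which has the longest calculation in [1], needs no further estimate at all.

**Other ingredients.** The individual tools are classical. Eq. (2) has the form of potential-based shaping [8], and Eq. (4) is a familiar residual equation (see [5, Appendix B]). Using the range of a function in place of its norm appears in Pirotta et al. [10]. Queeney et al. [11] give bounds with states drawn from a third policy, as in Section 4.

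## 3 One Identity for Three Regularizers

Let $u=V^\pi-V^\sigma$ be the value lost at each state. By (1), $A^\mu=r+\gamma PV^\mu-V^\mu$ for every policy $\mu$. The reward cancels when we subtract two such equations:

$$
A^\sigma-A^\pi=u-\gamma Pu. \tag{2}
$$

Average (2) over $a\sim\pi$ and, separately, over $a\sim\sigma$. Since $\pi A^\pi=\sigma A^\sigma=0$, we get

$$
\pi A^\sigma=u-\gamma\,\pi Pu, \tag{3}
$$

$$
-\sigma A^\pi=u-\gamma\,\sigma Pu. \tag{4}
$$

The left side of (3) is the quantity in the WocaR-RL objective, and that of (4) is the quantity in the Radial loss. The right sides differ only in the distribution of one action, and the SA-Reg penalty measures that difference. The computations are in Appendix B.

For the sampled forms of the bounds, let $\pi_k$ be any policy that collects the data, and set

$$
X=\langle D(\pi,\sigma)\rangle_{\pi_k},\qquad Y=\langle D(\pi,\pi_k)\rangle_{\pi_k}.
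$$

### 3.1 SA-Reg Bound

**Theorem 2.** *Let $\alpha^R=2\|R\|/(1-\gamma)^2$. All policies $\pi,\sigma$ satisfy*

$$
|G|\le\alpha^R\,\langle D(\pi,\sigma)\rangle_\pi .
$$

Being two-sided, this statement includes Proposition 1 of [1].

**Corollary 1.** $G\le\alpha^RX+2\alpha^RY$.

### 3.2 Radial Bound

**Theorem 3.** *Let $\alpha^A=2\gamma\|A^\pi\|/(1-\gamma)^2$. All policies $\pi,\sigma$ satisfy*

$$
G\le-\frac{\langle\sigma A^\pi\rangle_\pi}{1-\gamma}+\alpha^A\,\langle D(\pi,\sigma)\rangle_\pi .
$$

*If $V^\sigma\le V^\pi$ at every state, then $\alpha^A$ can be replaced by $\alpha^A/2$.*

The first assertion is the theorem of [1]. The second applies to an optimal adversary, because leaving the observations unchanged is an admissible attack.

**Corollary 2.** *With $\alpha^A_k=2\gamma\|A^{\pi_k}\|/(1-\gamma)^2$,*

$$
G\le-\frac{\langle\sigma A^{\pi_k}\rangle_{\pi_k}}{1-\gamma}+\alpha^A_kX+(\alpha^A_k+\alpha^R)Y .
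$$

Corollary 2 of [1] writes $\alpha^A$ for this constant. The derivation indicated there produces $\alpha^A_k$, and Section 5.2 shows that it has to be read that way.

### 3.3 WocaR-RL Bound

**Theorem 4.** *All policies $\pi,\sigma$ satisfy*

$$
G\le-\frac{\langle\pi A^\sigma\rangle_\pi}{1-\gamma}+2\alpha^R\,\langle D(\pi,\sigma)\rangle_\pi .
$$

The first term on the right equals $-G$. Theorem 4 is therefore the upper bound of Theorem 2, doubled and rearranged.

**Corollary 3.**

$$
G\le-\frac{\langle\pi A^\sigma\rangle_{\pi_k}}{1-\gamma}+2\alpha^RX+2\alpha^RY .
$$

This implies Proposition 4 of [1], where the last coefficient is $5\alpha^R$.

## 4 Bounds for the Robustness Constraints

### 4.1 Monotonic Improvement

The RaC-Mono algorithm of [1] relies on the next bound, with $\sigma=\pi^{\mathrm{wc}}$ and $\sigma_k=\pi_k^{\mathrm{wc}}$. Since (4) holds at every state, it can be averaged along the trajectories of any policy, including $\pi_k$.

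**Theorem 5.** *Let $\pi,\pi_k,\sigma,\sigma_k$ be arbitrary policies, and let $\alpha^A_{\mathrm{wc}}=2\|A^{\sigma_k}\|/(1-\gamma)^2$. Then*

$$
J(\sigma)-J(\sigma_k)\ge\frac{\langle\pi A^{\sigma_k}\rangle_{\pi_k}}{1-\gamma}-\alpha^A_{\mathrm{wc}}X-\gamma\,\alpha^A_{\mathrm{wc}}Y .
$$

### 4.2 Gap Constraints

The surrogates of RaC-SA and RaC-Radial are the right sides of Corollaries 1 and 2. If a surrogate constraint is enforced without its $Y$ term, the true constraint is violated by at most that term. The same holds for Theorem 5, and this gives Proposition 5 of [1]. The KL versions of all the bounds follow from Pinsker's and Jensen's inequalities, as in [1].

## 5 Examples

The examples have two actions, $a$ and $b$. We specify the admissible attacks through *decoys*. A decoy is an absorbing, zero-reward state that is never entered and lies within distance $\epsilon$ of one real state. All other distances exceed $\epsilon$. The adversary thus chooses between showing a real state and showing its decoy, if it has one.

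### 5.1 Sharpness of the Constants

There are two real states: the initial state $x$ and an absorbing state $y$. At $x$, action $a$ stays and action $b$ moves to $y$. The policy $\pi$ plays $a$ at both. It plays $b$ with probability $p$ at the decoy of $x$, and with probability one at the decoy of $y$.

Let $\sigma$ result from always showing the decoys. Since $d^\pi$ is concentrated on $x$, we have $\langle D(\pi,\sigma)\rangle_\pi=p$.

**Radial.** Give reward $-1$ to $(y,b)$ and zero to all other pairs. Then $V^\pi=0$, $\|A^\pi\|=1$ and $\langle\sigma A^\pi\rangle_\pi=0$. The gap solves $G=\gamma(1-p)G+\gamma p/(1-\gamma)$, so

$$
\frac Gp=\frac{\gamma}{(1-\gamma)(1-\gamma+\gamma p)}\longrightarrow\frac{\alpha^A}{2}\qquad(p\to0).
$$

**SA-Reg and WocaR-RL.** Give reward $1$ to $(x,a)$ and $-1$ to the other three real pairs. Now $G=\gamma(1-p)G+2p/(1-\gamma)$, so $G/p\to\alpha^R$.

In both cases $V^\sigma(y)=-1/(1-\gamma)$ is the lowest possible value, and $Q^\sigma(\cdot,b)\le Q^\sigma(\cdot,a)$ everywhere. The attack maximizes the probability of $b$. It is therefore greedy for its own value function, and hence optimal.

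Consequently, for every $\gamma\in(0,1)$, the constants $\alpha^R$, $\alpha^A/2$ and $2\alpha^R$ in Theorems 2–4 are best possible for optimal adversaries.

### 5.2 The Constant in Corollary 2

From the initial state $s_0$, action $a$ leads to $x$ and action $b$ leads to $y$, with no reward. At $x$ and $y$, action $a$ pays $1$ and action $b$ pays $-1$. The process then enters a zero-reward absorbing state, where all policies agree. Consider these policies:

| | $s_0$ | $x$ | $y$ |
|---|---|---|---|
| $\pi$ | $a$ | uniform | uniform |
| $\sigma$ | $b$ | uniform | $b$ |
| $\pi_k$ | $a$ | $b$ | $a$ |

If $s_0$ and $y$ have decoys at which $\pi$ plays $b$, then $\sigma=\pi^{\mathrm{wc}}$. We have $\|R\|=\|A^\pi\|=1$ and

$$
G=\gamma,\qquad\frac{\langle\sigma A^{\pi_k}\rangle_{\pi_k}}{1-\gamma}=3\gamma,\qquad X=1-\gamma,\qquad Y=\frac{\gamma(1-\gamma)}2 .
$$

With $\alpha^A$ in place of $\alpha^A_k$, Corollary 2 would assert $\gamma\le4\gamma^2/(1-\gamma)$. This fails for $0<\gamma<1/5$.

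## 6 Conclusion

The three bounds of [1] follow from the difference of two Bellman equations, averaged under each of the two policies. No comparison of visitation distributions is required. The proof reduces the WocaR-RL bound to the SA-Reg bound, gives the sharp Radial constant for an optimal adversary, and carries over to the bounds behind the constrained algorithms.

# Technical Appendix

## A Background

**Lemma 1.** *For every policy $\mu$ and bounded $v$, we have $\langle v-\gamma\,\mu Pv\rangle_\mu=(1-\gamma)\,\mathbb E_{\rho_0}[v]$.*

*Proof.* The left side is $(1-\gamma)\sum_{t\ge0}\mathbb E_{\tau\sim\mu}[\gamma^tv(s_t)-\gamma^{t+1}v(s_{t+1})]$, which telescopes. ∎

**Lemma 2.** *For policies $\mu,\nu$ and bounded $q$, we have $|(\mu-\nu)q|\le2\|q\|\,D(\mu,\nu)$ at every state. If $q\ge0$, the factor $2$ can be dropped.*

*Proof.* The first claim is Hölder's inequality. For the second, apply it to $q-\|q\|/2$, noting that $\mu-\nu$ annihilates constants. ∎

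## B Proofs

### B.1 Proof of Theorem 2: SA-Reg

Lemma 1 applied to (3) gives

$$
(1-\gamma)G=\langle\pi A^\sigma\rangle_\pi . \tag{5}
$$

By Lemma 2,

$$
|\pi A^\sigma|=|(\pi-\sigma)Q^\sigma|\le\frac{2\|R\|}{1-\gamma}\,D(\pi,\sigma). \tag{6}
$$

Insert (6) into (5). ∎

### B.2 Proof of Theorem 3: Radial

By (4), $\|u\|\le\|A^\pi\|+\gamma\|u\|$, so $\|Pu\|\le\|u\|\le\|A^\pi\|/(1-\gamma)$. Subtract (4) from (3) and apply Lemma 2:

$$
\pi A^\sigma=-\sigma A^\pi+\gamma(\sigma-\pi)Pu \tag{7}
$$

$$
\le-\sigma A^\pi+\frac{2\gamma\|A^\pi\|}{1-\gamma}\,D(\pi,\sigma).
$$

Insert this into (5). If $u\ge0$, then $Pu\ge0$ and the factor $2$ can be dropped. ∎

### B.3 Proof of Theorem 4: WocaR-RL

By (5) and Theorem 2,

$$
G+\frac{\langle\pi A^\sigma\rangle_\pi}{1-\gamma}=2G\le2\alpha^R\langle D(\pi,\sigma)\rangle_\pi .\qquad∎
$$

### B.4 Proofs of Corollaries 1–3

Write $G=[J(\pi)-J(\pi_k)]+[J(\pi_k)-J(\sigma)]$. Theorem 2 for the pair $(\pi_k,\pi)$ bounds the first bracket by $\alpha^RY$. The triangle inequality gives $\langle D(\pi_k,\sigma)\rangle_{\pi_k}\le X+Y$. Bounding the second bracket by Theorem 2 yields Corollary 1, and bounding it by Theorem 3 yields Corollary 2.

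By (6), $0\le\alpha^RX-\langle\pi A^\sigma\rangle_{\pi_k}/(1-\gamma)$. Adding this to Corollary 1 yields Corollary 3. ∎

### B.5 Proof of Theorem 5: Monotonic Improvement

Put $v=V^{\sigma_k}-V^\sigma$ and $A=A^{\sigma_k}$. For the pair $(\sigma_k,\sigma)$, Eq. (4) reads $v-\gamma\sigma Pv=-\sigma A$. Hence $\|v\|\le\|A\|/(1-\gamma)$. By Lemmas 1 and 2 and the triangle inequality,

$$
\begin{aligned}
(1-\gamma)\big(J(\sigma_k)-J(\sigma)\big)
&=\langle v-\gamma\,\pi_kPv\rangle_{\pi_k}\\
&=\big\langle-\pi A+(\pi-\sigma)A+\gamma(\sigma-\pi_k)Pv\big\rangle_{\pi_k}\\
&\le-\langle\pi A\rangle_{\pi_k}+2\|A\|X+\frac{2\gamma\|A\|}{1-\gamma}(X+Y)\\
&=-\langle\pi A\rangle_{\pi_k}+\frac{2\|A\|}{1-\gamma}(X+\gamma Y).
\end{aligned}
$$

Divide by $-(1-\gamma)$. ∎

### B.6 Recovering Theorem 1

Put $v=f-V^\sigma$. The subtraction that gave (2) now gives $A^\sigma-\delta_f=v-\gamma Pv$. Averaging under $\sigma$ shows that $\|v\|\le\|\sigma\delta_f\|/(1-\gamma)$. Applying $\pi-\sigma$ shows that

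$$
\pi A^\sigma-(\pi-\sigma)\delta_f=\gamma(\sigma-\pi)Pv .
$$

Lemma 2 and (5) complete the proof. ∎
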